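# Edge-exchangeable graphs and the full range of sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-exchangeable network models can generate sparse graph sequences. Cai, Campbell and Broderick (2016) proved this for Poisson process vertex weights with a regularly varying tail, by bounding the number of distinct edges from above. We remove the tail assumption and find almost sure asymptotic equivalents for the numbers of vertices, edges, and distinct edges under every admissible rate measure. A necessary and sufficient condition for sparsity follows. For regularly varying tails, we give the exact order of the number of distinct edges, its random second-order term, and, when the average degree diverges, a central limit theorem. Finally, we show that the model attains every sufficiently regular growth rate of edges against vertices between linear and quadratic, and that a power law with exponent in $(1,2)$ forces vertices to arrive more slowly than any power of time.

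## 1 Introduction

Many networks are observed through repeated interactions, such as messages, calls, or transactions. As interactions accumulate, both the number of participants and the number of distinct connections grow, and a model should describe how one scales with the other. A graph sequence is *sparse* when its edge count is of smaller order than the square of its vertex count. Nonempty vertex-exchangeable models are never sparse, but *edge-exchangeable* models, whose distribution does not depend on the order of the interactions, can be.

Cai, Campbell and Broderick (2016), henceforth CCB, established this for a model in which vertex weights form a Poisson process with rate measure $\nu$. Their main theorem (Theorem 5.3) assumes that $\nu((x,1])\sim x^{-\alpha}\ell(1/x)$ as $x\to0$, with $\alpha\in(0,1)$ and $\ell$ slowly varying. It states that after $n$ steps the numbers of vertices, edges, and distinct edges almost surely satisfy
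$$
|V_n|=\Theta(n^\alpha\ell(n)),\qquad |E_n|=\Theta(n),\qquad |\bar E_n|=O\Big(\ell(n^{1/2})\min\big(n^{\frac{1+\alpha}2},\,\ell(n)n^{\frac{3\alpha}2}\big)\Big). \tag{1}
$$
Janson (2018) later found the order of $|\bar E_n|$ for several particular weight sequences. Three questions about the model as a whole remain. How large is the graph for a general $\nu$? Exactly which $\nu$ give sparsity? Which relationships between $|\bar E_n|$ and $|V_n|$ are possible?

We address all three. Theorem 4.3 replaces each estimate in (1) by an asymptotic equivalence, with no tail assumption. Corollary 4.4 shows that the graph of distinct edges is sparse if and only if the Laplace exponent $\psi$ of $\nu$ satisfies $\psi(\sqrt n)=o(\psi(n))$. Under the hypothesis of CCB, Theorem 4.5 gives the exact order of $|\bar E_n|$, which is $n^{\alpha+o(1)}$, together with its fluctuations. Theorem 4.6 constructs a rate measure for each prescribed growth of the average degree, subject to monotonicity and a doubling condition.

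We recall the model in Section 2 and discuss earlier work in Section 3. The results are stated in Section 4 and applied to specific rate measures in Section 5. Proofs are in the appendix.

## 2 Poisson process graph frequency models

Throughout, $\nu$ is a nonatomic measure on $(0,1]$ with
$$
\nu((0,1])=\infty,\qquad \int w\,\nu(dw)<\infty .
$$
These are the standing assumptions of CCB, and we call such a measure *admissible*. Let $\mathcal W=\{w_1,w_2,\dots\}$ be a Poisson process with rate measure $\nu$. Its total weight $S=\sum_i w_i$ is almost surely positive and finite.

Given $\mathcal W$, each step adds a copy of the edge $\{i,j\}$, $i\ne j$, with probability $w_iw_j$, independently over pairs and steps. After $n$ steps, $E_n$ is the multiset of edges, $\bar E_n$ is the set of distinct edges, and $V_n$ is the set of *active* vertices, meaning those in at least one edge. We call $(V_n,E_n)$ the *multigraph* and $(V_n,\bar E_n)$ the *binary graph*.

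Either sequence is *sparse* if its edge count is $o(|V_n|^2)$, *dense* if that count is $\Omega(|V_n|^2)$, and *extremely sparse* if it is $\Theta(|V_n|)$. In almost sure (a.s.) statements, the implied constants may be random.

## 3 Related work and connection to occupancy schemes

Edge exchangeability was developed by CCB and by Crane and Dempsey (2018), among others. The work closest to this paper is Janson (2018). For a fixed edge distribution, Janson proved that the vertex and edge counts are a.s. equivalent to their means. Lemma 4.1 below is the version of that result for the present sampling scheme. He also analyzed examples with product weights. Weights of order $i^{-1/\alpha}$ give $\Theta(n^\alpha\log n)$ distinct edges, which already improves on (1) when $\ell$ is constant. Geometric weights give dense graphs, and weights of order $1/(i\log^2 i)$ give extremely sparse ones. Near-linear edge growth has since been obtained from a particular completely random measure (*A generative model for extremely sparse edge-exchangeable networks*, 2026). By contrast, we treat all rate measures at once, and we also solve the inverse problem of finding a measure with a given growth rate.

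Given $\mathcal W$, the distinct edges behave like the occupied boxes in an infinite occupancy scheme (Karlin, 1967; Gnedin, Hansen and Pitman, 2007). Our vertex asymptotics use standard arguments from that literature. Through the same connection, Janson (2018) proved a central limit theorem for edges, and Eriksson (2025) proved one for vertices under a connectedness assumption. Both concern a fixed edge distribution, whereas our limit theorem includes the randomness of the weights. Xie and Zhou (2026) study degree laws in a related occupancy graph.

Our formulas for the mean edge count under regular variation are analogues of known results on tails of products (Embrechts and Goldie, 1980; Cline, 1986; Kasahara, 2018). The linear statistic $L$ below is the first-order projection of a Poisson $U$-statistic, a standard tool for distributional limits (Reitzner and Schulte, 2013). Here we show that it is an almost sure equivalent of the edge count for every $\nu$.

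## 4 Sparsity for general rate measures

**Moments.** The results are expressed through the functions
$$
\psi(t)=\int(1-e^{-tw})\,\nu(dw),\qquad m(t)=\frac12\int\psi(tw)\,\nu(dw),\qquad L(t)=\sum_i\psi(tw_i)-m(t).
$$
The first two are deterministic. The third is a sum over single weights, rather than pairs. We begin by reducing the counts to their conditional means.

**Lemma 4.1.** *Almost surely, $|V_n|\sim\mathbb E(|V_n|\mid\mathcal W)$ and $|\bar E_n|\sim\mathbb E(|\bar E_n|\mid\mathcal W)$.*

The next lemma relates $m$ to $\psi$. Its first upper bound is the general form of the $n^{3\alpha/2}$ bound in (1).

**Lemma 4.2.** *We have $\mathbb E|\bar E_n|=m(n)+O(1)$. Let $P(t)=\max_{1\le s\le t}\psi(s)\psi(t/s)$. There is a constant $C$ such that, for all $t\ge1$,*
$$
\tfrac14P(t)\le m(t)\le\min\big\{4\psi(\sqrt t)\,\psi(t),\ C(1+\log t)P(t)\big\}.
$$

**Sparsity.** We can now state the main theorem.

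**Theorem 4.3.** *For every admissible $\nu$, almost surely as $n\to\infty$,*
$$
|V_n|\sim\psi(nS)=\Theta(\psi(n)),\qquad |E_n|\sim n\sum_{i<j}w_iw_j,\qquad |\bar E_n|\sim L(n)=\Theta(m(n)).
$$
*Moreover, $|\bar E_n|\sim\mathbb E|\bar E_n|$ a.s. if and only if $m(n)/\psi(n)\to\infty$.*

Thus the number of distinct edges is equivalent to its mean exactly when the average degree diverges.

**Corollary 4.4.** *For every admissible $\nu$, the following hold almost surely.*

1. *The binary graph is sparse if and only if $\psi(\sqrt n)/\psi(n)\to0$.*
2. *It is dense if and only if $\liminf_n\psi(\sqrt n)/\psi(n)>0$.*
3. *It is extremely sparse if and only if $m(n)=O(\psi(n))$.*
4. *The multigraph is sparse if and only if $\psi(n)/\sqrt n\to\infty$.*

*Remark.* Lemma 5.1 of CCB asserts that all three counts are a.s. equivalent to their unconditional means. That statement requires conditioning on $\mathcal W$: for example, the limit $\sum_{i<j}w_iw_j$ of $|E_n|/n$ is not constant. We do not use that lemma. The conclusions in (1) are correct, and they follow from the results here.

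**Regularly varying tails.** Write $\bar\nu(x)=\nu((x,1])$ and $\mu_p=\int w^p\,\nu(dw)$. The hypothesis of CCB can be written as
$$
\bar\nu(x)=x^{-\alpha}\ell(1/x)\quad(0<x\le1),\qquad \alpha\in(0,1),\quad \ell\text{ slowly varying at }\infty. \tag{2}
$$
Define
$$
J(t)=\int_1^t\ell(s)\,\ell(t/s)\,\frac{ds}s,\qquad Z=\lim_{\epsilon\downarrow0}\Big(\sum_{i:\,w_i>\epsilon}w_i^\alpha-\int_\epsilon^1w^\alpha\,\nu(dw)\Big).
$$
The variable $Z$ is a compensated Poisson integral, with mean zero and variance $\mu_{2\alpha}\in(0,\infty)$.

**Theorem 4.5.** *Assume (2). Then $|V_n|\sim\Gamma(1-\alpha)S^\alpha n^\alpha\ell(n)$ a.s., and the following hold.*

*(a) Almost surely, $|\bar E_n|=\Theta(n^\alpha J(n))=n^{\alpha+o(1)}$.*

*(b) Almost surely,*
$$
\frac{|\bar E_n|-\mathbb E|\bar E_n|}{\Gamma(1-\alpha)\,n^\alpha\ell(n)}\longrightarrow Z .
$$

*(c) Suppose $m(n)/\psi(n)\to\infty$, which is the case whenever $\mu_\alpha=\infty$. Then*
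$$
|\bar E_n|\sim\frac{\alpha\Gamma(1-\alpha)}2\,n^\alpha J(n)\quad\text{a.s.},\qquad \frac{|\bar E_n|-L(n)}{\sqrt{m(n)}}\xrightarrow{d}\mathcal N(0,1).
$$

*(d) Suppose $\mu_\alpha<\infty$ and $\sup_{\sqrt t\le s\le t}\ell(s)=O(\ell(t))$. Then*
$$
\frac{|\bar E_n|}{|V_n|}\longrightarrow\sum_i\Big(\frac{w_i}S\Big)^\alpha<\infty\quad\text{a.s.}
$$

**The full range.** Under (2) we always have $|\bar E_n|=|V_n|^{1+o(1)}$. General rate measures fill the gap between this behavior and density.

**Theorem 4.6.** *(a) Let $\kappa:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\kappa(x)=O(x)$ and $\kappa(2x)=O(\kappa(x))$. Then there is an admissible $\nu$ for which*
$$
|\bar E_n|=\Theta\big(|V_n|\,\kappa(|V_n|)\big)\quad\text{a.s.}
$$

*(b) Let $1\le b<2$. If an admissible $\nu$ gives $|\bar E_n|=\Theta(|V_n|^b)$ a.s., then*
$$
\log|V_n|=\Theta\big((\log n)^{1-\log_2b}\big)\quad\text{a.s.}
$$

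The condition $\kappa(x)=O(x)$ is necessary for any binary graph. Part (a) includes every power law with $b\in[1,2]$, as well as rates such as $|V_n|\log\log|V_n|$ and $|V_n|^2/\log|V_n|$. Part (b) shows that the exponent determines how quickly vertices arrive. In particular, if the binary graph follows a power law with $1<b<2$, then $|V_n|=n^{o(1)}$ and the multigraph is not sparse.

## 5 Examples

**Three-parameter beta process.** CCB simulate from
$$
\nu(dw)=c\,\alpha\, w^{-1-\alpha}(1-w)^{\alpha+\beta-1}dw,\qquad c=\frac{\gamma\,\Gamma(1+\beta)}{\alpha\,\Gamma(1-\alpha)\Gamma(\alpha+\beta)},
$$
where $\gamma>0$, $\alpha\in(0,1)$ and $\beta>-\alpha$. Here $\ell\to c$, $J(n)\sim c^2\log n$ and $\mu_\alpha=\infty$. Theorem 4.5 gives
$$
|\bar E_n|\sim\frac{\alpha\Gamma(1-\alpha)c^2}2\,n^\alpha\log n\sim\frac{c}{2S^\alpha}\,|V_n|\log|V_n|\quad\text{a.s.}
$$
The central limit theorem takes the form
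$$
\frac{|\bar E_n|-\mathbb E|\bar E_n|-\Gamma(1-\alpha)\,c\,Z\,n^\alpha}{\sqrt{\mathbb E|\bar E_n|}}\xrightarrow{d}\mathcal N(0,1).
$$
To see this, note that $\bar\nu(x)=cx^{-\alpha}+O(1)$, so $\psi(t)=\Gamma(1-\alpha)ct^\alpha+O(\min(1,t^\alpha))$. The difference $L(n)-m(n)-Z\psi(n)$ is the compensated Poisson integral of $\psi(nw)-w^\alpha\psi(n)=O(\min(1,(nw)^\alpha))$. Its variance is therefore $O(n^\alpha)=o(m(n))$, and Theorem 4.5(c) applies.

**Logarithmic corrections.** Suppose $\ell(s)\sim(\log s)^a$ in (2). The average degree of the binary graph is $\Theta((\log n)^{a+1})$ for $a>-1$ and $\Theta(\log\log n)$ for $a=-1$. For $a<-1$ it converges to a finite random limit. Extreme sparsity thus occurs at every index $\alpha\in(0,1)$.

**Index zero.** If $\bar\nu$ is slowly varying at zero, then $\psi(t)\sim\bar\nu(1/t)$ by Karamata's theorem. For the two-parameter beta process, $\bar\nu(x)$ is asymptotic to a multiple of $\log(1/x)$, so the binary graph is dense by Corollary 4.4. For $\bar\nu(x)\sim\exp(\sqrt{\log(1/x)})$ it is sparse. The index alone does not decide sparsity.

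## 6 Conclusions

We have determined the first-order size of the Poisson process graph frequency model for every rate measure, and characterized its sparsity through the Laplace exponent. Regularly varying tails of index $\alpha\in(0,1)$ give nearly linear edge growth, with fluctuations that can be described explicitly. Every power law between linear and quadratic is also attainable, but the intermediate ones require subpolynomial vertex growth. It remains to describe the fluctuations without regular variation, and to find the growth rates in Theorem 4.6(a) for which $\Theta$ can be strengthened to asymptotic equivalence.

## Appendix A Overview

Appendix B.1 collects notation and cited results. Appendix B.2 proves the two lemmas, and Appendix B.3 proves Theorem 4.3 and its corollary. Theorems 4.5 and 4.6 are proved in Appendices B.4 and B.5, which are independent of each other.

## Appendix B Proofs

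### B.1 Preliminaries

**Notation.** We identify $\mathcal W$ with its counting measure and set
$$
N(x)=\mathcal W((x,1]),\qquad \bar D(x)=N(x)-\bar\nu(x),\qquad \Psi(t)=\sum_i(1-e^{-tw_i}),\qquad \chi(t)=t\psi'(t).
$$
We use the elementary inequalities
$$
\tfrac12\min(1,x)\le1-e^{-x}\le\min(1,x)\quad(x\ge0),\qquad 0\le e^{-nx}-(1-x)^n\le x\quad(0\le x\le1). \tag{3}
$$
The last follows from $e^{-nx}-(1-x)^n\le e^{-nx}(1-(1-x^2)^n)\le nx^2e^{-nx}$.

Each $f\in\{\psi,\Psi,m\}$ is finite, increasing, concave and unbounded, with $f(0)=0$. Hence
$$
\min(1,c)f(t)\le f(ct)\le\max(1,c)f(t)\qquad(c,t>0), \tag{4}
$$
and $\chi(t)\le\psi(t)\le\mu_1t$. By Fubini's theorem,
$$
\psi(t)=\int_0^1te^{-tx}\bar\nu(x)\,dx,\qquad 2m(t)=\int_0^1\chi(tx)\,\bar\nu(x)\,\frac{dx}x. \tag{5}
$$
The same identities hold for $\Psi(t)$ and $\sum_i\psi(tw_i)$ with $N$ in place of $\bar\nu$. From (3), for $K\ge1$,
$$
\bar\nu(x)\le2\psi(1/x),\qquad t\int_0^{K/t}\bar\nu(x)\,dx=\int\min(tw,K)\,\nu(dw)\le2K\psi(t). \tag{6}
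$$

**Useful results.** The process $N(x)$ is distributed as a unit-rate Poisson process evaluated at time $\bar\nu(x)$. By the law of the iterated logarithm, almost surely
$$
\bar D(x)=O(\bar\nu(x)^{3/5})=o(\bar\nu(x)),\qquad x\to0. \tag{7}
$$

We use three facts about regular variation (Bingham, Goldie and Teugels, 1987, §§1.5 and 1.7). Let $f$ be regularly varying at infinity with index $\rho$.

- *Uniform convergence:* $f(ct)/f(t)\to c^\rho$ uniformly for $c$ in compact subsets of $(0,\infty)$.
- *Potter's bound:* for each $\eta>0$ and all large $s,t$, we have $f(s)/f(t)\le2\max\{(s/t)^{\rho+\eta},(s/t)^{\rho-\eta}\}$.
- *Karamata's theorem and the monotone density theorem:* under (2),
$$
\psi(t)\sim\Gamma(1-\alpha)t^\alpha\ell(t),\qquad\chi(t)\sim\alpha\psi(t). \tag{8}
$$

For symmetric $h\in L^1(\nu^2)\cap L^2(\nu^2)$, the double Poisson integral is
$$
I_2(h)=\sum_{i\ne j}h(w_i,w_j)-2\sum_i\int h(w_i,v)\,\nu(dv)+\iint h\,d\nu^2 .
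$$
It satisfies $\mathbb EI_2(h)^2=2\|h\|^2$, where $\|\cdot\|$ is the $L^2(\nu^2)$ norm. For this identity and the Mecke formula, see Last and Penrose (2017, Chapters 4 and 12).

**Theorem B.1** (Peccati and Taqqu, 2008, Theorem 2). *Let $f_n\in L^2(\nu^2)$ be symmetric, with $2\|f_n\|^2\to1$ and $\int(\int f_n(w,v)^4\nu(dv))^{1/2}\nu(dw)<\infty$. Suppose that*
$$
\iint f_n^4\,d\nu^2,\qquad\int\Big(\int f_n(w,v)^2\nu(dv)\Big)^2\nu(dw),\qquad\iint\Big(\int f_n(w,v)f_n(w',v)\,\nu(dv)\Big)^2\nu(dw)\nu(dw')
$$
*are finite and tend to zero. Then $I_2(f_n)\xrightarrow{d}\mathcal N(0,1)$.*

### B.2 Graph moments

**Proof of Lemma 4.1.** We condition on $\mathcal W$ throughout. Since $|\bar E_n|$ is a sum of independent indicators, its variance is at most its mean.

For the vertices, let $U_i=\{i\notin V_n\}$. For $i\ne j$, put $q=(1-w_iw_j)^n$. Then $\mathbb P(U_i)\mathbb P(U_j)=q\,\mathbb P(U_i\cap U_j)$, so
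$$
\operatorname{Cov}(\mathbf 1_{U_i},\mathbf 1_{U_j})=(1-q)\,\mathbb P(U_i\cap U_j)\le\mathbb P(j\text{ is the only neighbor of }i).
$$
The sum of the right side over $j$ is at most $\mathbb P(i\in V_n)$. Hence the variance of $|V_n|$ is at most twice its mean.

Let $y_n$ be the mean of either count. It is a convergent sum of infinitely many terms $1-e^{-n\lambda}$ with $\lambda>0$. Thus $y_n\to\infty$ and $1\le y_{n+1}/y_n\le1+1/n$. Setting $n_k=\min\{n:y_n\ge k^2\}$ therefore gives $y_{n_k}\sim k^2$. Chebyshev's inequality and the Borel–Cantelli lemma prove the claim along $(n_k)$. Monotonicity of the counts extends it to all $n$. ∎

**Proof of Lemma 4.2.** The Mecke formula gives $\mathbb E|\bar E_n|=\frac12\iint(1-(1-wv)^n)\,d\nu^2$, while $m(t)=\frac12\iint(1-e^{-twv})\,d\nu^2$. By (3), these differ at $t=n$ by at most $\mu_1^2/2$.

For the lower bound, integrate
$$
1-e^{-twv}\ge\tfrac12\min(1,sw)\min(1,tv/s)\ge\tfrac12(1-e^{-sw})(1-e^{-tv/s}).
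$$

For the first upper bound, separate the region where $w$ or $v$ exceeds $t^{-1/2}$ from its complement. By (6),
$$
2m(t)\le2\bar\nu(t^{-1/2})\psi(t)+\Big(\int\min(1,\sqrt t\,w)\,\nu(dw)\Big)^2\le4\psi(\sqrt t)\psi(t)+4\psi(\sqrt t)^2\le 8\psi(\sqrt t)\psi(t).
$$

For the second, write $2m(t)=\int\psi(tw)\,\nu(dw)$. The range $w\le1/t$ contributes at most $2\mu_1\psi(t)=O(P(t))$. For each integer $0\le j\le\log t$, by (4) and (6), the range $(e^{-j-1},e^{-j}]$ contributes at most
$$
\bar\nu(e^{-j-1})\psi(te^{-j})\le2e\,\psi(e^j)\psi(te^{-j})\le2eP(t).
$$
These ranges cover $(0,1]$. ∎

### B.3 Asymptotics

Fix a realization of $\mathcal W$ in $(0,1)$ with $S<\infty$ that satisfies (7). By (5), (7) and $\psi(t)\to\infty$, we have $\Psi(t)\sim\psi(t)$ as $t\to\infty$. Also $\Psi(t)/\psi(t)\to S/\mu_1$ as $t\to0$. Thus there is a finite $C_0=C_0(\mathcal W)$ with
$$
C_0^{-1}\psi(t)\le\Psi(t)\le C_0\psi(t)\qquad\text{for all }t>0. \tag{9}
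$$

For measures $\xi,\xi'$ on $(0,1]$ with finite first moments, define
$$
F_t(\xi,\xi')=\iint(1-e^{-twv})\,\xi(dw)\,\xi'(dv).
$$
Extend $F_t$ bilinearly to differences of such measures, in particular to $D=\mathcal W-\nu$. We have $F_t(\nu,\nu)=2m(t)$, and applying (9) in each argument gives
$$
F_t(\mathcal W,\nu)\le2C_0m(t),\qquad 2C_0^{-2}m(t)\le F_t(\mathcal W,\mathcal W)\le2C_0^2m(t). \tag{10}
$$

The next lemma is the step that makes a tail assumption unnecessary.

**Lemma B.2.** *As $t\to\infty$, $F_t(D,D)=o(m(t))$. If $\psi(t)=o(m(t))$, then also $F_t(D,\nu)=o(m(t))$.*

*Proof.* Fix $\eta\in(0,1)$, and choose $\epsilon$ so that $|\bar D|\le\eta\bar\nu$ on $(0,\epsilon]$. Write $D=D_1+D_2$, where
$$
D_1=D|_{(\epsilon,1]}-\bar D(\epsilon)\delta_\epsilon,\qquad D_2=D|_{(0,\epsilon]}+\bar D(\epsilon)\delta_\epsilon .
$$
The measure $D_1$ has finite total variation $\|D_1\|_{\rm TV}$. The tail of $D_2$ is $D_2((x,1])=\bar D(x)\mathbf 1(x<\epsilon)$. So for every $s>0$,
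$$
\Big|\int(1-e^{-sw})\,D_2(dw)\Big|=\Big|\int_0^\epsilon se^{-sx}\bar D(x)\,dx\Big|\le\eta\psi(s).
$$
Consequently $|F_t(D_2,\xi)|\le\eta F_t(\nu,|\xi|)$ for every $\xi$.

By symmetry, $F_t(D,D)=F_t(D_1,D_1)+F_t(D_2,D+D_1)$. Moreover,
$$
|D+D_1|\le2\mathcal W+2\nu+\bar\nu(\epsilon)\delta_\epsilon,\qquad F_t(\nu,\bar\nu(\epsilon)\delta_\epsilon)=\bar\nu(\epsilon)\psi(t\epsilon)\le2m(t).
$$
Together with (10), this gives
$$
|F_t(D,D)|\le\|D_1\|_{\rm TV}^2+\eta(4C_0+6)\,m(t).
$$
The first claim follows because $m(t)\to\infty$ and $C_0$ does not depend on $\eta$. The second follows from $|F_t(D,\nu)|\le\|D_1\|_{\rm TV}\,\psi(t)+2\eta\, m(t)$. ∎

**Proof of Theorem 4.3.** *Multigraph edges.* Given $\mathcal W$, the numbers of edges added in successive steps are i.i.d. with finite mean $\sum_{i<j}w_iw_j$. The strong law of large numbers applies.

*Vertices.* We have $\mathbb E(|V_n|\mid\mathcal W)=\sum_i(1-e^{-n\lambda_i})$, where $\lambda_i=-\sum_{j\ne i}\log(1-w_iw_j)$ satisfies
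$$
w_i(S-w_i)\le\lambda_i\le\frac{w_iS}{1-w_i}.
$$
For each $\eta\in(0,1)$, all but finitely many of the ratios $\lambda_i/(w_iS)$ therefore lie in $[1-\eta,1+\eta]$. By (4), the conditional mean differs from $\Psi(nS)$ by at most $\eta\Psi(nS)+O(1)$. Lemma 4.1 now gives $|V_n|\sim\Psi(nS)\sim\psi(nS)$, which is $\Theta(\psi(n))$ by (4).

*Binary edges.* By (3),
$$
\mathbb E(|\bar E_n|\mid\mathcal W)=\sum_{i<j}(1-e^{-nw_iw_j})+\Delta_n,\qquad0\le\Delta_n\le S^2. \tag{11}
$$
The sum differs from $\frac12F_n(\mathcal W,\mathcal W)$ only by diagonal terms. By (9) and Lemma 4.2, these satisfy
$$
\sum_i(1-e^{-nw_i^2})\le\sum_i\min(1,\sqrt n\,w_i)\le2\Psi(\sqrt n)=O\big(\sqrt{m(n)}\big).
$$
Lemma 4.1 and (10) thus yield $|\bar E_n|\sim\frac12F_n(\mathcal W,\mathcal W)=\Theta(m(n))$. Finally, Lemma B.2 gives
$$
\tfrac12F_n(\mathcal W,\mathcal W)=F_n(\mathcal W,\nu)-\tfrac12F_n(\nu,\nu)+\tfrac12F_n(D,D)=L(n)+o(m(n)).
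$$

*Equivalence to the mean.* It remains to show that $L(n)\sim m(n)$ a.s. if and only if $\psi(n)=o(m(n))$. By (4), the latter condition is the same along integers as along reals. Since $L(n)-m(n)=F_n(D,\nu)$, it is sufficient by Lemma B.2.

Conversely, suppose $L(n)\sim m(n)$ a.s. Choose $\epsilon>0$ with $\bar\nu(\epsilon)>0$. Add to $\mathcal W$ an independent point $w'$ with law $\nu|_{(\epsilon,1]}/\bar\nu(\epsilon)$. By the Mecke formula, the law of the enlarged process has density $N(\epsilon)/\bar\nu(\epsilon)$ with respect to the law of $\mathcal W$. Hence $L(n)+\psi(nw')\sim m(n)$ a.s. as well. Subtracting and using (4), we obtain $\epsilon\psi(n)\le\psi(nw')=o(m(n))$. ∎

**Proof of Corollary 4.4.** Put $r_n=\psi(\sqrt n)/\psi(n)$. Lemma 4.2 gives
$$
\tfrac14r_n^2\le\frac{m(n)}{\psi(n)^2}\le4r_n .
$$
By Theorem 4.3, the middle term has the same order as $|\bar E_n|/|V_n|^2$. This proves statements 1 and 2. Statements 3 and 4 are immediate from the theorem. ∎

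### B.4 Regularly varying tails

We prove Theorem 4.5. The vertex statement follows from Theorem 4.3 and (8).

**Proof of (a).** By (5),
$$
2m(t)=\int_1^\infty\chi(t/s)\,s^\alpha\ell(s)\,\frac{ds}s. \tag{12}
$$
Fix $K>1$ and let $t\ge K^2$. The range $s\le K$ contributes at most $\psi(t)\bar\nu(1/K)\log K$. The range $s\ge t/K$ contributes at most $2\mu_1K\psi(t)$, by (6). The corresponding ranges contribute $O(\ell(t))$ to $J(t)$, by uniform convergence.

On $[K,t/K]$, relation (8) shows that the ratio of $\chi(t/s)s^\alpha$ to $\alpha\Gamma(1-\alpha)t^\alpha\ell(t/s)$ is uniformly close to one when $K$ is large. Hence, for every $\eta>0$,
$$
\big|2m(t)-\alpha\Gamma(1-\alpha)t^\alpha J(t)\big|\le\eta\,t^\alpha J(t)+O(\psi(t)), \tag{13}
$$
where the implied constant depends on $\eta$.

Both $m(t)$ and $t^\alpha J(t)$ are $\Omega(\psi(t))$. For $m$ this is Lemma 4.2, and for $J$ it follows by restricting the integral to a large fixed interval $[1,K]$. So (13) gives $m(t)=\Theta(t^\alpha J(t))$. Finally, $J(t)=t^{o(1)}$, because $J(t)=\Omega(\ell(t))$ and $J(t)\le(\log t)\sup_{[1,t]}\ell^2$. Theorem 4.3 completes the proof. ∎

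**Proof of (b).** We first treat the linear term. By (5),
$$
\frac{L(t)-m(t)}{\psi(t)}=\int_0^1\frac{\chi(tx)}{\psi(t)}\,\bar D(x)\,\frac{dx}x .
$$
For fixed $x$, we have $\chi(tx)/\psi(t)\to\alpha x^\alpha$. For large $t$ and all $x\le1$,
$$
\chi(tx)\le\psi(tx)\le Cx^{5\alpha/6}\psi(t).
$$
This is Potter's bound when $tx$ is large. When $tx$ is bounded, it follows from $\psi(tx)\le\mu_1tx$ and $t^{5\alpha/6}=O(\psi(t))$. Also $\bar D(x)=O(x^{-2\alpha/3})$ by (7). Dominated convergence and integration by parts now give
$$
\frac{L(t)-m(t)}{\psi(t)}\longrightarrow\alpha\int_0^1x^{\alpha-1}\bar D(x)\,dx=Z\quad\text{a.s.} \tag{14}
$$

Next let $h_n(w,v)=1-e^{-nwv}$. By (11),
$$
|\bar E_n|-L(n)=X_n+Y_n+\Delta_n,\qquad X_n=|\bar E_n|-\mathbb E(|\bar E_n|\mid\mathcal W),\quad Y_n=\tfrac12I_2(h_n). \tag{15}
$$
We have $\mathbb EX_n^2\le m(n)+O(1)$. Since $h_n^2=2h_n-h_{2n}$,
$$
\mathbb EY_n^2=\tfrac12\|h_n\|^2=2m(n)-m(2n)\le m(n). \tag{16}
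$$

Take $n_k=k^p$ for an integer $p>2/\alpha$. By (a), $m(n)/\psi(n)^2=n^{-\alpha+o(1)}$, which is summable along $(n_k)$. Chebyshev's inequality and the Borel–Cantelli lemma give $X_{n_k}+Y_{n_k}=o(\psi(n_k))$ a.s. With (14), this shows that $(|\bar E_n|-m(n))/\psi(n)\to Z$ along $(n_k)$.

For $n_k\le n\le n_{k+1}$, monotonicity gives
$$
|\bar E_{n_k}|-m(n_{k+1})\le|\bar E_n|-m(n)\le|\bar E_{n_{k+1}}|-m(n_k).
$$
By (4), $\psi(n_{k+1})\sim\psi(n_k)$ and $m(n_{k+1})-m(n_k)=O(m(n_k)/k)$. The latter is $o(\psi(n_k))$, since $m(n_k)/\psi(n_k)=k^{o(1)}$. The convergence therefore holds along all $n$. Lemma 4.2 and (8) put it in the stated form. ∎

**Proof of (c).** Fatou's lemma gives $\liminf_t2m(t)/\psi(t)\ge\mu_\alpha$, so $\mu_\alpha=\infty$ implies $\psi=o(m)$. Assume now that $\psi=o(m)$. The almost sure statement follows from (13) and Theorem 4.3. We prove the central limit theorem in four steps.

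*Step 1: $m(2t)/m(t)\to2^\alpha$.* Compare $2m(2t)=\int\psi(2tw)\,\nu(dw)$ with $2m(t)=\int\psi(tw)\,\nu(dw)$. For fixed $K$, the range $tw\le K$ contributes $O(\psi(t))=o(m(t))$ to each, by (6). On the remaining range, $\psi(2tw)/\psi(tw)$ is uniformly close to $2^\alpha$ when $K$ is large.

*Step 2: the function $\phi_n(w)=\psi(nw)\bar\nu(w)$ satisfies $\sup_w\phi_n(w)=o(m(n))$.* Fix $K>1$. By uniform convergence and (8), there is $\epsilon\in(0,1/K)$ such that
$$
\chi(nx)\bar\nu(x)\ge\tfrac\alpha2\phi_n(w)\qquad\text{whenever }\tfrac1{\epsilon n}\le w\le\epsilon\text{ and }w\le x\le Kw .
$$
For such $w$, identity (5) gives $\phi_n(w)\le4m(n)/(\alpha\log K)$. For $w>\epsilon$, we have $\phi_n(w)\le\bar\nu(\epsilon)\psi(n)$. For $w<1/(\epsilon n)$, inequality (6) gives $\phi_n(w)\le\mu_1nw\bar\nu(w)\le2\mu_1\psi(n)/\epsilon$. Divide by $m(n)$, let $n\to\infty$, and then let $K\to\infty$.

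*Step 3: the weights.* By (16) and Step 1, $\mathbb EY_n^2\sim(2-2^\alpha)m(n)$. We apply Theorem B.1 to $f_n=h_n/(\sqrt2\|h_n\|)$. Its integrability condition holds because $h_n\le nwv$. Since $\|h_n\|^4=\Theta(m(n)^2)$, it suffices to show that the three integrals, evaluated at $h_n$, are $o(m(n)^2)$.

As $0\le h_n\le1$, the first is at most $2m(n)$. The second is at most $\int\psi(nw)^2\nu(dw)\le2\psi(n)m(n)$. For the third, note that $\int h_n(w,v)h_n(w',v)\,\nu(dv)\le\psi(n\min(w,w'))$. So the third integral is at most
$$
2\int\psi(nw)^2\,\bar\nu(w)\,\nu(dw)\le4m(n)\sup_w\phi_n(w)=o(m(n)^2),
$$
by Step 2. Thus $Y_n/\sqrt{m(n)}\xrightarrow{d}\mathcal N(0,2-2^\alpha)$.

*Step 4: the edges.* Given $\mathcal W$, the variable $X_n$ is a sum of independent centered indicators. Its conditional variance is
$$
\sum_{i<j}\big((1-w_iw_j)^n-(1-w_iw_j)^{2n}\big)=\mathbb E(|\bar E_{2n}|\mid\mathcal W)-\mathbb E(|\bar E_n|\mid\mathcal W).
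$$
By Lemma 4.1, Theorem 4.3 and Step 1, this is a.s. equivalent to $(2^\alpha-1)m(n)$, which tends to infinity. Lindeberg's theorem gives, for real $u$,
$$
\mathbb E\big(e^{\mathrm iuX_n/\sqrt{m(n)}}\mid\mathcal W\big)\to e^{-(2^\alpha-1)u^2/2}\quad\text{a.s.}
$$
Since $Y_n$ is a function of $\mathcal W$, bounded convergence and Step 3 show that $(X_n+Y_n)/\sqrt{m(n)}$ is asymptotically normal with variance $(2^\alpha-1)+(2-2^\alpha)=1$. The term $\Delta_n\le S^2$ in (15) is negligible. ∎

**Proof of (d).** We show that $m(t)/\psi(t)\to\mu_\alpha$. Divide (12) by $\psi(t)$ and split the integral at $s=\sqrt t$.

On $s\le\sqrt t$, the ratio $\chi(t/s)s^\alpha/\psi(t)$ tends pointwise to $\alpha$, and it is bounded by the assumption on $\ell$. This part therefore converges to $\alpha\int_1^\infty\ell(s)\,ds/s=\mu_\alpha$.

With $u=t/s$, the other part is
$$
\int_0^{\sqrt t}\psi'(u)\,\frac{\bar\nu(u/t)}{\psi(t)}\,du .
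$$
The fraction tends to $u^{-\alpha}/\Gamma(1-\alpha)$. It is $O(u^{-\alpha})$ on $[1,\sqrt t]$ by assumption, and $O(u^{-(1+\alpha)/2})$ on $(0,1]$ by Potter's bound. We have $\psi'\le\mu_1$, and Fubini's theorem gives $\int_0^\infty\psi'(u)u^{-\alpha}du=\Gamma(1-\alpha)\mu_\alpha$. By dominated convergence, this part also tends to $\mu_\alpha$.

Part (b) now yields $|\bar E_n|/\psi(n)\to\mu_\alpha+Z=\sum_iw_i^\alpha$, while $|V_n|/\psi(n)\to S^\alpha$. ∎

### B.5 The range of growth rates

**Proof of Theorem 4.6(a).** Replacing $\kappa(x)$ by $\min(x,\max(1,\kappa(x)))$ preserves monotonicity and changes $\kappa$ only by bounded factors. So we may assume $1\le\kappa(x)\le x$.

We will place mass $a_k$ at weights of order $5^{-k}$. Set $a_1=1$ and $A_k=a_1+\dots+a_k$. For $k\ge2$, define recursively
$$
q_k=\sum_{i+j=k}a_ia_j,\qquad a_k=\frac{q_k}{\kappa(A_{k-1})},\qquad Q_k=q_2+\dots+q_k,
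$$
where $i,j\ge1$ in the sum.

*Step 1: controlled growth.* We claim that
$$
(k+1)a_{k+1}\le(4k-2)a_k\qquad(k\ge1). \tag{17}
$$
When $\kappa\equiv1$, equality holds and this is the classical recurrence for the Catalan numbers.

The case $k=1$ holds since $a_2=1$. Let $k\ge2$, and assume (17) for smaller indices. Using the symmetry of the sums and $a_k\le q_k$,
$$
\begin{aligned}
(k+1)q_{k+1}&=2\sum_{i+j=k+1}i\,a_ia_j=2a_k+2\sum_{i+j=k}(i+1)a_{i+1}a_j\\
&\le2a_k+2\sum_{i+j=k}(4i-2)a_ia_j=2a_k+(4k-4)q_k\le(4k-2)q_k .
\end{aligned}
$$
Dividing by $\kappa(A_k)\ge\kappa(A_{k-1})$ proves (17). In particular, $a_{k+1}\le4a_k$ and $A_{k+1}\le5A_k$ for $k\ge1$, and $q_{k+1}\le4q_k$ for $k\ge2$.

*Step 2: infinite mass.* If $A_k\to A<\infty$, then
$$
A^2=\sum_{k\ge2}q_k=\sum_{k\ge2}a_k\kappa(A_{k-1})\le(A-1)\kappa(A)\le(A-1)A,
$$
which is impossible. So $A_k\to\infty$.

*Step 3: $Q_k=\Theta(A_k\kappa(A_k))$.* We have $Q_k=\sum_{j=2}^ka_j\kappa(A_{j-1})\le A_k\kappa(A_k)$. For the reverse bound, suppose $A_k\ge10$, and let $j_0\ge2$ be the first index with $A_{j_0}>A_k/2$. Then $\sum_{j=j_0}^ka_j\ge A_k/2$, and $A_{j-1}\ge A_j/5\ge A_k/10$ for $j\ge j_0$. Thus $Q_k\ge\frac12A_k\kappa(A_k/10)$, and the doubling condition gives the claim.

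*Step 4: the measure.* Let $\nu$ spread mass $a_k$ uniformly over $(5^{-k},5^{1-k}]$ for each $k\ge1$. It is nonatomic, and it has infinite mass by Step 2. Its first moment is finite because $a_k\le4^{k-1}$.

Let $k\ge2$ and $5^k\le t<5^{k+1}$. By (3), $\psi(t)$ and $m(t)$ are within absolute constant factors of
$$
\sum_{j\ge1}a_j\min(1,5^{k-j})\qquad\text{and}\qquad\sum_{j\ge2}q_j\min(1,5^{k-j}),
$$
respectively. By Step 1, these sums lie in $[A_k,5A_k]$ and $[Q_k,5Q_k]$. Step 3 and the doubling condition now give $m(t)=\Theta(\psi(t)\kappa(\psi(t)))$. Theorem 4.3 and one more use of the doubling condition finish the proof. ∎

**Proof of Theorem 4.6(b).** Let $\theta=1-\log_2b\in(0,1]$, and put $f(x)=\log(\psi(e^x)/\psi(1))$ for $x\ge0$. This function is continuous, increasing and unbounded, and $0\le f(x)\le x$ by (4). Since $\log|V_n|=f(\log n)+O(1)$ a.s., it suffices to prove $f(x)=\Theta(x^\theta)$.

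The hypothesis, Theorem 4.3 and (4) give $\log m(e^x)=bf(x)+O(1)$. By Lemma 4.2, there is a constant $C$ such that, for $x\ge2$,
$$
2f(x)\le bf(2x)+C,\qquad bf(x)\le\max_{0\le u\le1}\big(f(ux)+f((1-u)x)\big)+C\log x. \tag{18}
$$

*Lower bound.* With $C'=C/(2-b)$, the first inequality reads $f(2x)-C'\ge2^\theta(f(x)-C')$. Iterating from a point where $f>C'$, and using monotonicity, gives $f(x)=\Omega(x^\theta)$.

*Upper bound.* For $b=1$, the bound is $f(x)\le x$. For $b>1$, we have $\theta<1$, so $H(x)=\max_{0<z\le x}f(z)z^{-\theta}$ is attained, positive and nondecreasing.

Suppose $x$ is large and $H(x)>H(3x/4)$. Then the maximum is attained at some $z\in(3x/4,x]$. The second inequality in (18), applied at $z$, provides $u\in[0,1]$ with
$$
bH(x)\le H\big(\max(u,1-u)\,x\big)\,\big(u^\theta+(1-u)^\theta\big)+Cz^{-\theta}\log z. \tag{19}
$$
Since $H(x)\ge H(1)>0$, this implies $u^\theta+(1-u)^\theta\ge b-o(1)$. The function $u^\theta+(1-u)^\theta$ attains its maximum $2^{1-\theta}=b$ only at $u=1/2$. Hence $u\in[1/4,3/4]$ for large $x$, and (19) gives
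$$
H(x)\le H(3x/4)+O(x^{-\theta}\log x).
$$
This inequality also holds when $H(x)=H(3x/4)$. The error terms are summable along $x=(4/3)^k$, so $H$ is bounded. That is, $f(x)=O(x^\theta)$. ∎

## References

- *A generative model for extremely sparse edge-exchangeable networks* (2026). ICML 2026 program, icml.cc/virtual/2026/74382.
- Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.
- Cai, D., Campbell, T. and Broderick, T. (2016). Edge-exchangeable graphs and sparsity. *Advances in Neural Information Processing Systems* 29. arXiv:1612.05519.
- Cline, D. B. H. (1986). Convolution tails, product tails and domains of attraction. *Probab. Theory Related Fields* 72.
- Crane, H. and Dempsey, W. (2018). Edge exchangeable models for interaction networks. *J. Amer. Statist. Assoc.* 113.
- Embrechts, P. and Goldie, C. M. (1980). On closure and factorization properties of subexponential and related distributions. *J. Austral. Math. Soc. Ser. A* 29.
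- Eriksson, E. (2025). Edge exchangeable graphs: connectedness, Gaussianity and completeness. arXiv:2501.09511.
- Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.* 4.
- Janson, S. (2018). On edge exchangeable random graphs. *J. Stat. Phys.* 173. arXiv:1702.06396.
- Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* 17.
- Kasahara, Y. (2018). A note on the product of independent random variables with regularly varying tails. *Tsukuba J. Math.* 42.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Peccati, G. and Taqqu, M. S. (2008). Central limit theorems for double Poisson integrals. *Bernoulli* 14, 791–821.
- Reitzner, M. and Schulte, M. (2013). Central limit theorems for $U$-statistics of Poisson point processes. *Ann. Probab.* 41.
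- Xie, J. and Zhou, Y. (2026). Universal exponent-two degree laws in range-renewal networks. arXiv:2609.05290.
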